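# Tolerant Testing of Equivalence for Collections of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levi, Ron and Rubinfeld studied how many samples are needed to test whether $m$ distributions over $[n]$ are all equal, when each sample comes from a randomly chosen one of them. Their bounds have since been made tight for exact equality. We consider the tolerant problem, in which collections within distance $\varepsilon_1$ of equality must be accepted and those at distance more than $\varepsilon_2$ must be rejected.

For $n\ge m$ we determine the sample complexity up to an absolute constant factor, simultaneously in $m$, $n$, $\varepsilon_1$ and $\varepsilon_2$. For $m>n$ we do the same outside a window of polylogarithmic width. In particular, the distance to equality can be estimated to within $\Delta$ from $O(mn/(\Delta^2\log(mn)))$ samples, and this is optimal unless $n=O(\log^2 m)$. We also obtain a lower bound for tolerant testing of independence.

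**Key words and phrases:** property testing, distributions, tolerant testing, distance estimation

## 1 Introduction

Suppose that data arrive from $m$ sources, each producing elements of a large domain $[n]$, and we wish to know whether the sources behave alike. Levi, Ron and Rubinfeld [13] formulated this as a property testing problem. Their main theorem is a lower bound of $\Omega(n^{2/3}m^{1/3})$ samples for $n=\Omega(m\log m)$ and constant distance, which they matched up to logarithmic factors. Diakonikolas and Kane [8] removed these factors and found the dependence on the distance. Diakonikolas, Gouleakis, Kane, Peebles and Price [7] added the optimal dependence on the error probability.

These tight bounds concern testers that are required to accept only when all the sources are exactly the same. A large collection will rarely meet this requirement. In this paper we extend the upper and lower bounds to an arbitrary amount of permitted deviation.

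### 1.1 Our contributions

#### 1.1.1 The problem

Let $\mathcal D=(D_1,\dots,D_m)$ be a list of distributions over $[n]$. In the *uniform sampling model* of [13], a sample is a pair $(i,j)$ with $i$ uniform in $[m]$ and $j\sim D_i$. The distance of $\mathcal D$ to *equivalence* is
$$\operatorname{dist}(\mathcal D)=\min_{D^*}\frac1m\sum_{i=1}^m\|D_i-D^*\|_1,$$
where $D^*$ ranges over distributions on $[n]$. An $(\varepsilon_1,\varepsilon_2)$-tester accepts if $\operatorname{dist}(\mathcal D)\le\varepsilon_1$ and rejects if $\operatorname{dist}(\mathcal D)>\varepsilon_2$, each with probability at least $2/3$. Let $s^*$ be the least sample size of such a tester.

Throughout, $m\ge2$, $n\ge n_0$ and $0\le\varepsilon_1<\varepsilon_2\le\varepsilon_0$, for absolute constants $n_0$ and $\varepsilon_0>0$. For $\varepsilon_1=0$ it is known ([8], [7, Theorem 1.4]) that $s^*=\Theta(s_0)$, where
$$s_0=\frac{n^{2/3}m^{1/3}}{\varepsilon_2^{4/3}}+\frac{\sqrt{mn}}{\varepsilon_2^2}.\tag{1.1}$$
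Hence $s^*=\Omega(s_0)$ for every $\varepsilon_1$.

#### 1.1.2 Tolerant testing of equivalence in the sampling model

Set
$$N=mn,\quad \Delta=\varepsilon_2-\varepsilon_1,\quad \alpha=\min\{\varepsilon_1,\Delta\},\quad r=\frac{\alpha}{\Delta^2},\quad \rho=r+r^2,\quad \Lambda=\ln\Big(e+\frac{N\alpha^2}{\Delta^2}\Big).$$
Let $S\ge s_0$ be the solution of
$$S=s_0+N\rho\left(\frac1\Lambda+\frac1{R\sqrt m}+\min\Big\{\frac1R,\frac{\rho}{R^3}\Big\}\right),\qquad R=\ln\frac{eS}{s_0}.\tag{1.2}$$
It exists and is unique, since the right side is continuous and non-increasing in $S$. The parenthesis only determines a logarithmic factor:
$$s_0+\frac{N\rho}{\ln(e+N)}\le S\le s_0+3N\rho .$$

**Theorem 1.1.** *There are absolute constants $C_*,c_*>0$ for which the following holds. All implied constants are absolute as well.*

1. *$s^*=O(S)$.*
2. *If $n\ge m$, or if $S\ge C_*m\ln m$, then $s^*=\Theta(S)$.*
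3. *If $r\le c_*/n$, then $s^*=\Theta(s_0)$.*

Item 3 shows that Item 2 needs some hypothesis. If $n,\varepsilon_1,\varepsilon_2$ are fixed with $0<r\le c_*/n$ and $m$ grows, then $S$ has order $m/\log m$ while $s^*$ has order $\sqrt m$.

#### 1.1.3 Estimating the distance to equivalence

When $\varepsilon_1$ is comparable to $\varepsilon_2$, the upper bound comes from an estimator.

**Theorem 1.2.** *For every $0<\eta\le1$, one can estimate $\operatorname{dist}(\mathcal D)$ to within $\pm\eta$, with probability at least $2/3$, from $O\big(mn/(\eta^2\log(mn))\big)$ samples.*

By Theorem 1.1 with $\varepsilon_1=2\eta$ and $\varepsilon_2=4\eta$, this is optimal whenever $\eta\le\varepsilon_0/4$ and $n/\eta^2$ exceeds a large constant times $\ln^2m$.

#### 1.1.4 Implications of our results

Fix $\varepsilon_2$, and let $n\ge m$ and $\varepsilon_1\le\varepsilon_2/2$. Putting $R=\Theta(1)$ in (1.2) shows that $O(n^{2/3}m^{1/3})$ samples suffice if and only if
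$$\varepsilon_1=O\Big(n^{-1/3}m^{-2/3}\min\{\sqrt m,\ \log(2n/m)\}\Big).$$
Beyond this point the lower bound of [13] is no longer tight. The complexity grows until it reaches $\Theta(mn/\log(mn))$ at constant $\varepsilon_1$.

Theorems 6.11 and 6.13 of [13] assert a tolerance of order $1/(\sqrt n\log n)$ at essentially the non-tolerant cost. For $m\le n^{1/4-\Omega(1)}$ our tolerance is polynomially larger. For large $m$ those assertions cannot hold as stated: at $m=n$ they promise $\tilde O(n)$ samples, whereas Theorem 1.1 requires $\tilde\Omega(n^{3/2})$. The non-tolerant bounds of [13] are unaffected.

Our lower bound also applies to tolerant testing of independence (Corollary 3.7).

### 1.2 Other related work

For two distributions, Valiant and Valiant [14] showed that estimating the $\ell_1$ distance to constant accuracy takes $\Theta(n/\log n)$ samples. Jiao, Han and Weissman [10] obtained minimax rates for that problem. The closest work to ours is by Canonne, Jain, Kamath and Li [5]. They determined the complexity of tolerant identity and closeness testing up to a logarithmic factor, and identified the role of the ratio $\varepsilon_1/\varepsilon_2^2$.

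One can apply these results to the joint distribution of $(i,j)$ and the product of its marginals. This gives $(mn)^{2/3}$ in place of $n^{2/3}m^{1/3}$. It also measures the distance to the *mean* of the list, which determines $\operatorname{dist}(\mathcal D)$ only within a factor of 2. Other recent work on collections treats exact homogeneity [3] and the recovery of clusters [11].

Several of our tools come from earlier work. Moment matching, paired with unbiased estimation of a smooth approximation, goes back to [12, 4]; see [15, 10] for Poisson samples. Deriving tolerant lower bounds by duality from polynomial inequalities follows [5]. Hiding light elements among heavy ones is from [2, 13, 8], and splitting heavy elements is from [8]. The main new ingredients are the analysis of how the hiding depends on $m$, in both bounds, and a multilevel approximation of $\operatorname{dist}$ whose error does not grow with $m$. The latter is similar in spirit to multilevel Monte Carlo [9].

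### 1.3 Open problems and further research

Theorem 1.1 leaves open the range in which $m>n$ and $c_*<n\rho=O(\log^2m)$. There we have only the bounds $\Omega(s_0)$ and $O(S)$. It would also be interesting to find matching algorithms for non-uniform weights and for independence. We have not tried to optimize running time.

### 1.4 Organization

Section 2 fixes notation and gives a formula for the distance. The lower bound is proved in Section 3. Section 4 gives the tester for $\varepsilon_1$ well below $\varepsilon_2$. Section 5 gives the estimator and completes the proof of Theorem 1.1.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. These constants never depend on the parameters $\gamma$ and $\Gamma$ introduced below.

Let $\operatorname{poi}(x)$ be the Poisson distribution with mean $x$, and $\operatorname{poi}(a;x)$ its mass at $a$. We view a sample as a table with $m$ rows and $n$ columns. If the sample size is drawn from $\operatorname{poi}(s)$, the counts $X_{ij}$ in the cells are independent Poisson variables with *rates* $x_{ij}=sD_i(j)/m$.

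Let $\operatorname{pd}(\mathcal D)=m^{-2}\sum_{i,i'}\|D_i-D_{i'}\|_1$. Averaging over the choices $D^*=D_{i'}$, and using the triangle inequality, gives
$$\operatorname{dist}(\mathcal D)\le\operatorname{pd}(\mathcal D)\le2\operatorname{dist}(\mathcal D).\tag{2.1}$$
For an exact formula, let $\bar D=\frac1m\sum_iD_i$, and for $0\le l\le m$ define
$$\Phi_l(\mathcal D)=\frac2m\sum_{j}\ \max_{|I|=l}\ \sum_{i\in I}\big(D_i(j)-\bar D(j)\big).$$

**Lemma 2.1.** *We have $\operatorname{dist}(\mathcal D)=\max_l\Phi_l(\mathcal D)$ and $\Phi_{\lfloor m/2\rfloor}(\mathcal D)\ge\operatorname{dist}(\mathcal D)/3$.*

*Proof.* Let $y_j^1\ge\dots\ge y_j^m$ be the values $D_i(j)$ in sorted order. Put $f_{ij}=1$ on the $l$ largest entries of column $j$, and $f_{ij}=-1$ on the others. For every distribution $D^*$,
$$\sum_{i,j}|D_i(j)-D^*(j)|\ge\sum_{i,j}f_{ij}\big(D_i(j)-D^*(j)\big)=2\sum_j\sum_{a\le l}y_j^a-2l=m\Phi_l .$$
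Equality holds if $y_j^{l+1}\le D^*(j)\le y_j^l$ for all $j$. The sums $\sum_jy_j^a$ are non-increasing in $a$ and have average 1. So for some $1\le l<m$, a convex combination of $y^l$ and $y^{l+1}$ is a distribution, and it attains equality. The second claim holds because $\Phi_l$ is concave in $l$ and $\Phi_0=\Phi_m=0$. □

## 3 A lower bound for tolerant testing of equivalence

This section proves the lower bound in Theorem 1.1.

**Theorem 3.1.** *If $n\ge m$ or $S\ge C_*m\ln m$, then every $(\varepsilon_1,\varepsilon_2)$-tester uses $\Omega(S)$ samples.*

**A high-level discussion.** We start from a table whose cells have rate $b$. In the far instance, a constant fraction of the cells move by $\pm B$, where $B\asymp\Delta b$. In the close instance only a few cells move, but they may move much farther, and the low moments of the two perturbations agree. The tester can then learn only from cells with large counts. We either make this evidence too rare to appear, or mask it with heavy columns. A heavy column seldom puts many samples in one cell when $m$ is large, and this is the source of the factor $\sqrt m$ in (1.2).

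### 3.1 Preliminaries concerning moment matching

**Lemma 3.2.** *Let $0<M_-\le M$, $J=[-M_-,M]$, and let $d\ge1$ be an integer. Put $\tau=M/d^2+\sqrt{M_-M}/d$. Let $0<B\le\min\{\tau/16,M_-\}$ and $A=B^2/\tau$. There are probability measures $\nu_0,\nu_1$ on $J$ whose moments agree up to order $d$, such that:*

1. *$\nu_0(\{0\})\ge1/2$ and $\int|\delta|\,d\nu_0\le4A$.*
2. *$\nu_1$ has mass at least $1/4$ at each of $\pm B$.*
3. *For $\theta\in\{0,1\}$, $\int|\delta|\,d\nu_\theta\le B$ and $\nu_\theta(\delta>B)\le64B^2/\tau^2$.*
4. *For every polynomial $f$, $\ |\int f\,d(\nu_1-\nu_0)|\lesssim A(\|f'\|_J+M\|f''\|_J)$, where $\|\cdot\|_J$ is the supremum norm on $J$.*

*Proof.* Let $q$ be a polynomial of degree at most $d$. The inequalities of Markov and Bernstein [6, Chapter 4] give, for $x\in J$,
$$|q'(x)|\le\|q\|_J\min\Big\{\frac{2d^2}{M},\ \frac{d}{\sqrt{(x+M_-)(M-x)}}\Big\}.$$
It follows that $|q'|\le4\|q\|_J/\tau$ on $J\cap[-\tau/4,\tau/4]$. Indeed, if $M_-\le M/d^2$ we use the first bound. Otherwise $\tau\le2M_-$ and we use the second.

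Let $J'=J\setminus(-\tau/16,\tau/16)$. Since $\tau\le2M$, the point $\tau/16$ is in $J'$. Comparing with the value there gives $\|q\|_J\le2\|q\|_{J'}$. Thus the functional $q\mapsto\frac B2(q(B)-q(-B))$ is bounded by $8A\|q\|_{J'}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma$ on $J'$ of total variation at most $8A$.

Put $\sigma_1(dx)=\sigma(dx)/x$. Its total variation is at most $128B^2/\tau^2\le1/2$. Taking $q(x)=(f(x)-f(0))/x$ gives
$$\tfrac12\big(f(B)+f(-B)\big)-f(0)=\int\big(f-f(0)\big)\,d\sigma_1\qquad(\deg f\le d).$$
Let $\nu_0$ be $\frac12\sigma_1^+$. Let $\nu_1$ be $\frac12\sigma_1^-$ plus mass $1/4$ at each of $\pm B$. Complete both to probability measures by an atom at 0. The last identity says that their moments agree up to order $d$. Items 1–3 follow from the construction and $A\le B/16$. The integral in Item 4 is at most $B^2\|f''\|_J+4A\|f'\|_J$, and $B^2=A\tau\le2AM$. □

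Fix $C_0$ so that $\sum_{a>C_0k}a^4(8k)^a/a!\le e^{-6k}$ for all $k\ge1$. Given $b>0$, $k\ge1$ and $0\le g\le k$, we apply Lemma 3.2 with
$$h=b+g,\qquad M=\sqrt{hk},\qquad M_-=\min\{b,M\},\qquad d=\lceil C_0k\rceil.\tag{3.1}$$
Let $P_\theta=\int\operatorname{poi}(b+\delta)\,\nu_\theta(d\delta)$.

**Lemma 3.3.** $\displaystyle\sum_{x\ge0}\frac{(P_1(x)-P_0(x))^2}{\operatorname{poi}(x;h)}\lesssim\frac{A^2}{h}e^{-6k}$.

*Proof.* Since $\sum_x\operatorname{poi}(x;y)\operatorname{poi}(x;y')/\operatorname{poi}(x;h)=e^{(y-h)(y'-h)/h}$, the left side equals
$$\sum_{a\ge0}\frac1{a!\,h^a}\Big(\int(\delta-g)^a\,d(\nu_1-\nu_0)\Big)^2 .$$
The terms with $a\le d$ vanish. As $g\le M$, Item 4 bounds each remaining integral by $CAa^2(2M)^{a-1}$. So the sum is at most $C(A^2/h)\sum_{a>d}a^4(4k)^{a-1}/a!$. □

### 3.2 Two random tables

Assume $\varepsilon_1>0$, and write (1.2) as $S=s_0+S_1+S_2$, where $S_1=N\rho/\Lambda$. Let $\gamma>0$ be a small constant. We use two settings of the parameters:

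- **Setting 1:** $\ b=\gamma S_1/N$, $\ k=\Lambda$, $\ g=k$, $\ p=0$.
- **Setting 2:** $\ b=\gamma S_2/N$, $\ k=R$, $\ g=k/m$, $\ p=b/(2h)$.

In both, $B=10^6\Delta b$. We take $\varepsilon_0\le10^{-6}$, so that $B\le b$.

We first show that $b/\tau\lesssim\gamma^{1/4}r$. Let $y=k^2b/M$. The definition of $\tau$ gives
$$b/\tau\lesssim\min\big\{y,\ \max\{\sqrt y,\ y/k\}\big\}.\tag{3.2}$$
In both settings $b\le2\gamma\rho/k$ and $M\ge\sqrt{bk}$, so $y\le\sqrt{bk^3}\le k\sqrt{2\gamma\rho}$. We also have $y\lesssim\sqrt\gamma\,\rho$. In Setting 1 this follows from $M\ge k$. In Setting 2, $M\ge k/\sqrt m$, and it follows from
$$y\le\min\{bk\sqrt m,\ \sqrt{bk^3}\},\qquad b\le2\gamma\max\Big\{\frac{\rho}{k\sqrt m},\frac{\rho^2}{k^3}\Big\}.$$
Now use the first entry of the minimum in (3.2) when $r\le1$, and the second when $r>1$. This proves the claim, and therefore
$$B/\tau\lesssim\gamma^{1/4}\alpha/\Delta,\qquad A\lesssim\gamma^{1/4}\alpha b.\tag{3.3}$$
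In particular the hypothesis of Lemma 3.2 holds for small $\gamma$.

Let $n'=n-3$ and $t=n'b$. For $\theta\in\{0,1\}$ we define a random table of rates with $m$ rows and $n'+1$ columns. Each of the first $n'$ columns is independently *heavy* with probability $p$, and *light* otherwise.

- A cell of a heavy column has rate $h+\delta_{ij}$, with $\delta_{ij}\sim\nu_0$.
- A cell of a light column has rate $b+\delta_{ij}$, with $\delta_{ij}\sim\nu_\theta$.
- A cell of the last column has rate $t$.

Given the types of the columns, the $\delta_{ij}$ are independent. Let $t_i\ge t$ be the sum of row $i$, and let $\mathcal D^\theta$ be the list of normalized rows. Let $X^\theta$ be a table of independent Poisson counts with these rates.

**Lemma 3.4.** *For small $\gamma$, each of the events $\operatorname{dist}(\mathcal D^0)\le\alpha$ and $\operatorname{dist}(\mathcal D^1)>9\Delta$ has probability at least $0.95$.*

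*Proof.* Let $D^*$ be the normalized row obtained by setting all perturbations to zero. Then $\|D_i^0-D^*\|_1\le2\sum_j|\delta_{ij}|/t$. So $\mathrm E[\operatorname{dist}(\mathcal D^0)]\le8A/b$, and the first claim follows from (3.3) and Markov's inequality.

Now let $\theta=1$ and fix $i\ne i'$. A column is light with $(\delta_{ij},\delta_{i'j})=(B,-B)$ with probability at least $1/32$, and likewise for $(-B,B)$. Also $\mathrm E[t_i]\le4t$. For $n\ge n_0$, with probability at least $0.98$, there are at least $n'/40$ columns of each kind and $\min\{t_i,t_{i'}\}\le400t$.

Suppose this happens and, say, $t_i\le t_{i'}$. Each column of the first kind has $D^1_i(j)-D^1_{i'}(j)\ge2B/t_i$, so $\|D^1_i-D^1_{i'}\|_1\ge B/(8000b)$. With probability at least $0.96$ this holds for at least half of the pairs. Then (2.1) gives $\operatorname{dist}(\mathcal D^1)\ge B/(64000b)>9\Delta$. □

**Lemma 3.5.** *In both settings, the total variation distance between $X^0$ and $X^1$ is $O(\sqrt\gamma)$.*

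*Proof.* In Setting 1 the cells are independent. By Cauchy–Schwarz, Lemma 3.3, the inequality $A/M\le2B^2/\tau^2$ and (3.3), the distance is at most
$$N\|P_1-P_0\|_1\lesssim N\frac AM\sqrt k\,e^{-3k}\lesssim N\frac{B^2}{\tau^2}e^{-\Lambda}\lesssim\sqrt\gamma .\tag{3.4}$$

In Setting 2 the first $n'$ columns are independent, each with law $\Pi_\theta=pP_*^{\otimes m}+(1-p)P_\theta^{\otimes m}$. Here $P_*$ is the convolution of $P_0$ with $\operatorname{poi}(g)$. Pointwise, $P_*\ge e^{-g}P_0$ and $P_*\ge\frac12\operatorname{poi}(h)$. Use the inner product $\langle P,P'\rangle=\sum_xP(x)P'(x)/P_*(x)$, and put
$$a=\|P_0\|^2,\qquad f=\|P_1-P_0\|^2,\qquad v=\langle P_0,P_1-P_0\rangle=\langle P_0-P_*,P_1-P_0\rangle .$$
Then $1\le a\le e^{k/m}$ and $v^2\le(a-1)f$. Hence $m^2v^2\le e^kmf$.

Since $\tau\gtrsim M/k^2$, we have $A^2\lesssim\varepsilon_2^4b^4k^3/h$. Lemma 3.3 and $h\ge\max\{b,1/m\}$ give
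$$\frac{Nf}{p}\lesssim k^3e^{-6k}\,\frac{N\varepsilon_2^4b^3}{h}\le k^3e^{-6k}\min\Big\{\frac{(Nb)^2\varepsilon_2^4}{N},\ \frac{(Nb)^3\varepsilon_2^4}{mn^2}\Big\}.$$
One of the two terms of (1.1) is at least $s_0/2$, and $Nb\le\gamma S\le\gamma e^ks_0$. So the minimum is $O(\gamma^2e^{3k})$, and
$$e^{2k}Nf/p\lesssim\gamma^2 .\tag{3.5}$$
For small $\gamma$ this implies $mf\le1$ and $m|v|\le1$. Thus $\bar a=a+2|v|+f$ satisfies $\bar a^m\le e^{k+3}$. By the mean value theorem for first and second differences,
$$\|P_1^{\otimes m}-P_0^{\otimes m}\|^2=(a+2v+f)^m-2(a+v)^m+a^m\le(mf+m^2v^2)\,\bar a^m\lesssim e^{2k}mf .$$
As $\Pi_0\ge pP_*^{\otimes m}$, we get $\chi^2(\Pi_1\|\Pi_0)\lesssim e^{2k}mf/p$. By (3.5), the $\chi^2$-divergence between the two tables is $O(\gamma^2)$. □

### 3.3 Proof of Theorem 3.1

The next lemma moves the two distances to the required thresholds.

**Lemma 3.6.** *An $(\varepsilon_1,\varepsilon_2)$-tester over $[n]$ yields an $(\alpha,9\Delta)$-tester over $[n-2]$ with the same sample size.*

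*Proof.* Let $l_0=\lfloor m/2\rfloor$. On two new elements, let $E_i=(z,1-z)$ for $i\le l_0$ and $E_i=(0,1)$ otherwise. For this list,
$$\Phi_l(\mathcal E)=\frac{2z}m\big(\min\{l,l_0\}+\min\{l,m-l_0\}-l\big),$$
which is maximal at $l=l_0$. Choose $z$ so that the maximum is $2\varepsilon_1-\alpha$.

Samples from $D_i'=\frac12D_i+\frac12E_i$ can be simulated from samples of $\mathcal D$, and $\Phi_l(\mathcal D')=\frac12(\Phi_l(\mathcal D)+\Phi_l(\mathcal E))$. Apply Lemma 2.1. If $\operatorname{dist}(\mathcal D)\le\alpha$, then $\operatorname{dist}(\mathcal D')\le\varepsilon_1$. If $\operatorname{dist}(\mathcal D)>9\Delta$, then $\operatorname{dist}(\mathcal D')>\frac12(3\Delta+2\varepsilon_1-\alpha)\ge\varepsilon_2$. □

*Proof of Theorem 3.1.* Fix a small $\gamma$, and then a large $C_*$. Since $s^*\gtrsim s_0$, we may assume that $S/s_0$ exceeds any given constant. In particular $\varepsilon_1>0$.

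**The case $S\ge C_*m\ln m$.** Use the setting that corresponds to the larger of $S_1$ and $S_2$. Then $mt\ge\gamma S/6$, so $t\ge100\ln m$. Suppose there is an $(\alpha,9\Delta)$-tester with at most $mt/8$ samples.

Given the rates, row $i$ of $X^\theta$, listed in random order, consists of $\operatorname{poi}(t_i)$ independent samples from $D^\theta_i$. We run the tester by choosing uniform row indices and supplying the next unused sample of each chosen row. By Chernoff bounds, except with probability $2me^{-t/8}<0.01$, every row holds at least $t/2$ samples and is requested at most $t/2$ times.

By Lemma 3.4, the acceptance probabilities on $X^0$ and $X^1$ then differ by more than $0.2$. This contradicts Lemma 3.5. By Lemma 3.6, $s^*>mt/8=\Omega(S)$.

**The case $n\ge m$ and $S<C_*m\ln m$.** Here rows may run out of samples, so we make the row sums equal instead.

We first locate the parameters. We have $s_0\ge m$ and $S\le s_0+3N\rho$. As $S/s_0$ is large, both $m$ and $n\rho$ are as large as we wish. From $S_1\le S$ we get $n\rho\le C_*\Lambda\ln m\le n^{1/4}$. Since $\alpha/\Delta\le r$, we have $\Lambda\le\ln(e+(n\rho)^2)$, so $\Lambda^2/(n\rho)$ is as small as we wish. It follows that $\Lambda\le C_*\ln m\le\sqrt m$ and $\rho\Lambda\le1$. Hence $S_2\le2S_1$ and $S_1\ge S/4$. In Setting 1 we also have $b\le1$, $M\le2k$ and $t\ge20M$.

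Modify Setting 1 by giving the last cell of row $i$ the rate $\max\{0,\,3t-\sum_j\delta_{ij}\}$. Call a cell *exceptional* if $\delta_{ij}>B$. By (3.3), this has probability at most $r^2$ under either $\nu_\theta$. So a row has ten or more exceptional cells with probability at most $(nr^2)^{10}\le n^{-5}$. Any other row has sum exactly $4t$.

Thus, except with probability $n^{-4}$ over the rates, the table is a sample of size $\operatorname{poi}(4mt)$ from $\mathcal D^\theta$ in the uniform model. On this event the estimates in the proof of Lemma 3.4 remain valid.

To compare the two tables, replace $\nu_0$ by $\nu_1$ one cell at a time, and condition on the other perturbations. Except with probability $n^{-5}$, the two affected counts have law $\int F(\delta)\,\nu_\theta(d\delta)$, where
$$F(\delta)=\operatorname{poi}(b+\delta)\otimes\operatorname{poi}(t'-\delta)\quad\text{for some } t'\ge M .$$
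This is an entire $\ell_1$-valued function of $\delta$. Differentiating a Poisson law in its mean takes a first difference, so $\|F^{(a)}(0)\|_1\le4^a$. By Taylor expansion and Lemma 3.2, one replacement changes the law by at most
$$n^{-5}+CA\sum_{a>d}\frac{a^24^aM^{a-1}}{a!}\le n^{-5}+CAe^{-6k}.$$
As in (3.4), the total over all cells is at most $n^{-3}+O(\sqrt\gamma)$. The table contains $mt$ samples with probability at least $0.99$, so no $(\alpha,9\Delta)$-tester uses at most $mt$ samples. By Lemma 3.6, $s^*>mt=\Omega(S)$. □

### 3.4 A lower bound for tolerant testing of independence

**Corollary 3.7.** *Let $\varepsilon_1<\varepsilon_2/3$, and assume the hypothesis of Theorem 3.1. Distinguishing distributions on $[m]\times[n]$ within $\ell_1$ distance $\varepsilon_1$ of a product distribution from those at distance more than $\varepsilon_2/3$ from every product distribution requires $\Omega(S)$ samples.*

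*Proof.* We use the reduction of [13]. Let $Q(i,j)=D_i(j)/m$. If $\operatorname{dist}(\mathcal D)\le\varepsilon_1$, then $Q$ is within $\varepsilon_1$ of a product. If $Q$ is within $\varepsilon_2/3$ of a product, then it is within $\varepsilon_2$ of the product of its own marginals [1], and so $\operatorname{dist}(\mathcal D)\le\varepsilon_2$. □

## 4 An algorithm for testing equivalence with small tolerance

**Theorem 4.1.** *There is a constant $\Gamma\ge2$ such that, if $\varepsilon_1\le\varepsilon_2/\Gamma$, there is an $(\varepsilon_1,\varepsilon_2)$-tester with $O(S)$ samples. If $r\le c_*/n$, there is one with $O(s_0)$ samples.*

The tester estimates a smoothed version of $\operatorname{pd}(\mathcal D)$. A parameter $\ell$ controls the smoothing. Larger $\ell$ gives more tolerance and more variance.

### 4.1 Preliminaries concerning unbiased estimators

Below, $Z,Z',Z_i$ are independent standard complex Gaussians, so $|Z|^2$ is exponential with mean 1. The next lemma is a form of the classical Poisson–Charlier expansion.

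**Lemma 4.2.** *Let $G$ be an entire function on $\mathbb C^a$ of exponential type, real on $\mathbb R^a$ and even in each variable. Put $f(z)=G(\sqrt{z_1},\dots,\sqrt{z_a})$. There is a function $\hat f$ such that, for all rates $x_i\ge0$, independent $X_i\sim\operatorname{poi}(x_i)$, and all real $v$,*
$$\mathrm E[\hat f(X)]=f(x),\qquad \operatorname{Var}[\hat f(X)]\le\mathrm E\,\big|f\big((x_i+\sqrt{x_i}Z_i)_i\big)-v\big|^2 .$$

*Proof.* The function $f$ is entire and grows at most exponentially. Obtain $\hat f$ from its power series by replacing each $z_i^p$ by the falling factorial $(X_i)_p$. In one variable, $\mathrm E(X)_p=x^p$ and
$$\mathrm E[(X)_p(X)_q]=\sum_j\binom pj\binom qj j!\,x^{p+q-j}=\mathrm E\big[(x+\sqrt xZ)^p(x+\sqrt x\bar Z)^q\big].$$
Summing gives $\mathrm E\hat f=f(x)$, and shows that $\mathrm E(\hat f-v)^2$ equals the stated bound. The sums converge absolutely, because by Cauchy's estimates the series with absolute coefficients also grows at most exponentially. □

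Write $\sqrt{x+\sqrt xZ}=\sqrt x+\zeta$, choosing the root with non-negative real part. Then $|\zeta|\,|2\sqrt x+\zeta|=\sqrt x|Z|$ and $|2\sqrt x+\zeta|\ge\max\{\sqrt x,|\zeta|\}$. So $|\zeta|\le\min\{|Z|,\,x^{1/4}|Z|^{1/2}\}$. By Young's inequality, for every $C$ there is $C'$ such that, for all $\omega\ge1$,
$$\mathrm E\,e^{C\omega|\zeta|+C|Z|}\le C'\exp\big(C'\min\{\omega^2,(\omega^4x)^{1/3}\}\big).\tag{4.1}$$

**Lemma 4.3.** *Let $\ell\ge1$ and $\tau(w)=1/\ell+\sqrt{w/\ell}$. There is a function $H$ with an unbiased estimator $\hat H$ such that, for all rates $x,y\ge0$ and $w=x+y$,*
$$H(x,y)\asymp\frac{(x-y)^2}{\tau(w)+|x-y|},\tag{4.2}$$
$$\operatorname{Var}[\hat H]\lesssim\min\{\ell^2w^2,\ell w\}\exp\big(C\min\{\ell,(\ell^2w)^{1/3}\}\big).\tag{4.3}$$

*Proof.* The function $\psi(z)=\int_0^1(1-\cos az)\,a^{-2}da$ is even and entire. For real $z$ we have $\psi(z)\asymp z^2/(1+|z|)$. For complex $z$,
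$$|\psi(z)|\lesssim\frac{|z|^2}{1+|z|}e^{|\operatorname{Im}z|},\qquad|\psi'(z)|\lesssim e^{|\operatorname{Im}z|}.$$
The first bound follows from $|1-\cos z|\lesssim\min\{|z|^2,1\}e^{|\operatorname{Im}z|}$. The second holds because $\psi'$ is the sine integral.

Let $\omega=\sqrt\ell$ and $\sigma_\pm=\omega(\sqrt x\pm\sqrt y)$, and define
$$H(x,y)=\psi(\sigma_-)\psi(\sigma_+)/\ell .$$
This is even in $\sqrt x$ and in $\sqrt y$, so Lemma 4.2 applies. We have $\sigma_-\sigma_+=\ell(x-y)$ and $(1+|\sigma_-|)(1+\sigma_+)\asymp\ell(\tau(w)+|x-y|)$, which gives (4.2).

Let $x'=x+\sqrt xZ$ and $y'=y+\sqrt yZ'$. Passing to $(x',y')$ moves each of $\sigma_\pm$ by at most $\xi=\omega(|\zeta|+|\zeta'|)$. If $|x-y|\le\sqrt w$, the bound on $\psi$ gives
$$|H(x',y')|\lesssim e^{4\xi}\frac{|x'-y'|^2}{\tau(w)}\le e^{4\xi}(1+|Z|+|Z'|)^2\min\{\ell w,\sqrt{\ell w}\}.$$
Otherwise $w>1$, and the bounds on $\psi$ and $\psi'$ give
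$$|H(x',y')-H(x,y)|\lesssim e^{4\xi}(1+\sigma_+)/\ell\lesssim e^{4\xi}\min\{\ell w,\sqrt{\ell w}\}.$$
In both cases (4.3) follows from Lemma 4.2 and (4.1). □

### 4.2 Proof of Theorem 4.1

Here $\alpha=\varepsilon_1$ and $r\ge\varepsilon_1/\varepsilon_2^2$. For a small absolute constant $c_1$, set
$$s=\Gamma^3S,\quad b=\frac sN,\quad \ell=\max\Big\{1,\frac{N\rho}{\Gamma^2S}\Big\},\quad T=c_1\min\Big\{s\varepsilon_2,\ \frac{s\varepsilon_2^2\,b}{\tau(b)}\Big\}.$$

> **Algorithm 1: Small-Tolerance-Test**
>
> 1. Draw $\operatorname{poi}(s)$ samples, and let $U_j$ be the number in column $j$.
> 2. Split column $j$ into $a_j=1+\lfloor U_j/\lceil s/n\rceil\rfloor$ columns. Send each later sample of $j$ to a uniformly chosen one of them.
> 3. Draw $\operatorname{poi}(s)$ new samples, with counts $X_{ij}$ in the split table.
> 4. Accept if and only if $Y=\frac1m\sum_j\sum_{i\ne i'}\hat H(X_{ij},X_{i'j})$ is at most $T$.

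**The parameters.** Since $b\ell\ge\Gamma\rho$, we have $b/\tau(b)\ge\frac12\min\{b\ell,\sqrt{b\ell}\}\ge\frac12\sqrt\Gamma\,r$. Therefore
$$T\gtrsim\sqrt\Gamma\,s\varepsilon_1.\tag{4.4}$$
If $\ell>1$, then (1.2) gives $\ell\le\Lambda/\Gamma^2$ and $\ell\le R\sqrt m/\Gamma^2$. It also gives either $\ell\le R/\Gamma^2$ or $\ell^2b\le R^3/\Gamma$. Hence, for any fixed $C$ and all large $\Gamma$,
$$\Xi:=\exp\Big(C\min\big\{\ell,\ (\ell^2b)^{1/3}+\ell/\sqrt m\big\}\Big)\lesssim\frac S{s_0},\qquad e^{C\ell}\lesssim\frac T{\Gamma^3}.\tag{4.5}$$
To check the second inequality for $\ell=1$, note that $s\varepsilon_2^2\ge\Gamma^3\sqrt N$ and $b\ge N^{-1/2}$, so $T\gtrsim\Gamma^3$. For $\ell>1$, use (4.4), the bound $s\varepsilon_1\ge\Gamma^3Nr\varepsilon_1/\Lambda=\Gamma^3(e^\Lambda-e)/\Lambda$, and $\Lambda\ge\Gamma^2\ell$.

**The expectation.** The expected number of columns after Step 2 is at most $2n$. So with probability at least $0.95$ there are at most $40n$. Condition on such an outcome, let $x_{ij}$ be the new rates, and let $F=\mathrm E[Y]$. Splitting preserves $\ell_1$ distances, so
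$$\frac1m\sum_{j,i,i'}|x_{ij}-x_{i'j}|=s\operatorname{pd}(\mathcal D).$$
By concavity, $\frac1m\sum_{j,i,i'}\tau(x_{ij}+x_{i'j})\lesssim N\tau(b)$.

If $\operatorname{dist}(\mathcal D)>\varepsilon_2$, then (2.1), (4.2) and Cauchy–Schwarz give
$$F\gtrsim\frac{(s\varepsilon_2)^2}{N\tau(b)+s\varepsilon_2}.$$
We choose $c_1$ so that this implies $F\ge2T$. If $\operatorname{dist}(\mathcal D)\le\varepsilon_1$, then $F\lesssim s\varepsilon_1$, and (4.4) gives $F\le T/2$ for large $\Gamma$.

**The variance.** Each summand of $Y$ shares a cell with at most $4m$ summands. Hence
$$\operatorname{Var}[Y]\lesssim\frac1m\sum_j\sum_{i\ne i'}\operatorname{Var}[\hat H(X_{ij},X_{i'j})].$$
Call a cell *large* if its rate $x$ exceeds four times the average rate of its column. A pair in which it has the larger rate has variance at most $Ce^{C\ell}\min\{x^2,x\}$. On the other hand, at least half of the cells in its column have rate at most $x/2$. Each of them forms with it a pair for which $H\gtrsim\min\{x^2,x\}$. So pairs containing a large cell contribute $O(e^{C\ell}F)$, which is $O(\Gamma^{-3}TF)$ by (4.5).

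For an original column $j$, let $\mu_j=s\bar D(j)$. Each of its parts has average rate $\beta_j=\mu_j/(ma_j)$. By (4.3), the remaining pairs contribute at most a constant times
$$V=\sum_{j=1}^n\mu_j\min\{\ell^2\beta_j,\ell\}\exp\big(C\min\{\ell,(\ell^2\beta_j)^{1/3}\}\big).$$
We bound the expectation of $V$ over Step 1. Let $W_j=2+\mu_j\mathbf 1\{U_j<\mu_j/2\}$. Then $\beta_j\le2b+W_j/m$. Also $\mathrm E\,e^{W_j/8}\le3$, since $\Pr[U_j<\mu_j/2]\le e^{-\mu_j/8}$. Young's inequality gives $C(\ell^2W_j/m)^{1/3}\le W_j/16+C'\ell/\sqrt m$. It follows that
$$\mathrm E[V]\lesssim\Xi\,s\min\{\ell^2(b+1/m),\ \ell\}\lesssim\Xi\,s\min\Big\{\frac{b+1/m}{\tau(b)^2},\ \ell\Big\}.$$
Using (4.5) and $\ell\le\Lambda\lesssim\sqrt N$, we obtain
$$\frac{\mathrm E[V]}{T^2}\lesssim\Xi\Big(\frac{N}{s^2\varepsilon_2^4}+\frac{mn^2}{s^3\varepsilon_2^4}+\frac{\ell}{s\varepsilon_2^2}\Big)\lesssim\Xi\,\frac{s_0}s\lesssim\Gamma^{-3}.$$

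So with probability at least $0.9$ over Step 1, the bounds on $F$ hold and $\operatorname{Var}[Y]\lesssim\Gamma^{-3}(T^2+TF)$. For large $\Gamma$, Chebyshev's inequality shows that the algorithm errs with probability at most $0.15$ in total. Stopping it after $100s$ samples adds at most $0.02$. This proves the first claim.

**The case $r\le c_*/n$.** For small $c_*$ we have $\varepsilon_1\le\varepsilon_2/\Gamma$ and $N\rho\le m$. If $s_0\ge m$, then $S\le4s_0$ and we are done. Otherwise run Algorithm 1 with $s=\Gamma^3s_0$ and $\ell=1$. The analysis above applies with $s_0$ in place of $S$, except for the proof that $F\le T/2$ when $\operatorname{dist}(\mathcal D)\le\varepsilon_1$.

Every rate is at most $s/m$, so $H(x,y)\lesssim(x-y)^2\le(s/m)|x-y|$. Hence $F\lesssim s^2\varepsilon_1/m$. Since $b\le\Gamma^3$, we have $T\gtrsim\Gamma^{-3}s^2\varepsilon_2^2/N$. Thus $F/T\lesssim\Gamma^3nr$, which is at most $1/2$ for small $c_*$. □

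## 5 An algorithm for estimating the distance to equivalence

In this section we prove Theorem 1.2. For $y\in[0,\infty)^m$, let $\bar y$ be its average entry, and let $y^*(u)$, $0<u\le1$, be its $\lceil mu\rceil$-th largest entry. For a bounded *weight* $\phi$ on $[0,1]$, define
$$\phi[y]=m\int_0^1\phi(u)\,y^*(u)\,du,\qquad\|\phi\|_*=\Big(\int_0^1\big|\phi(u)/\sqrt u\big|^{8/7}du\Big)^{7/8}.$$
Let $\phi_l=\mathbf 1_{[0,l/m]}-l/m$, and let $x_j$ be the $j$-th column of rates. Lemma 2.1 says that
$$s\operatorname{dist}(\mathcal D)=2\max_l\sum_j\phi_l[x_j].\tag{5.1}$$

**A high-level discussion.** The quantity $\phi_l[x_j]$ depends on $m$ rates. Lemma 4.2 lets us resolve the square root of a rate to precision $1/\omega$, at the price of a factor $e^{O(\omega^2)}$ in the variance *for each variable*. We cannot pay this for all $m$ variables.

However, a polynomial weight of degree less than $K$ involves only $K$ rates at a time, so for it we can afford $\omega^2\approx(\log N)/K$. We split $\phi_l$ into pieces of doubling degree. The piece of degree about $K$ has norm $O(K^{-3/4})$, which more than makes up for the loss of $\sqrt K$ in precision.

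### 5.1 Approximating the weights and the rates

**Lemma 5.1.** *For each $l$ and each integer $K\ge1$, there is a polynomial $\phi_{l,K}$ of degree less than $K$ such that $|\phi_{l,K}|\le1$ and $|\phi_l-\phi_{l,K}|\le1$ on $[0,1]$, and $\|\phi_l-\phi_{l,K}\|_*\lesssim K^{-3/4}$.*

*Proof.* Substitute $u=\sin^2(\vartheta/2)$ and convolve in $\vartheta$ with a Jackson kernel [6, Chapter 7]. This is an even non-negative trigonometric polynomial of degree less than $K$, with integral 1 and first absolute moment $O(1/K)$. The result is a polynomial in $u$ of degree less than $K$ with values in $[-l/m,1-l/m]$.

As a function of $\vartheta$, the weight $\phi_l$ has variation at most 2 over a period. So $\int_0^\pi|\phi_l-\phi_{l,K}|\,d\vartheta\lesssim1/K$. Splitting the next integral at $\vartheta=1/K$ gives
$$\|\phi_l-\phi_{l,K}\|_*^{8/7}\lesssim\int_0^\pi|\phi_l-\phi_{l,K}|\,\vartheta^{-1/7}d\vartheta\lesssim K^{-6/7}.\qquad\square$$

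**Lemma 5.2.** *Let $x\in[0,\infty)^m$, and let $Y_1,\dots,Y_m\ge0$ be random variables with*
$$\mathrm E[Y_i]\lesssim x_i,\qquad\mathrm E\big|\sqrt{Y_i}-\sqrt{x_i}\big|^8\lesssim\omega^{-8}.\tag{5.2}$$
*Then $\mathrm E\,|\phi[Y]-\phi[x]|\lesssim m\sqrt{\bar x}\,\|\phi\|_*/\omega$.*

*Proof.* Since $y^*(u)\le\bar y/u$ for every $y$,
$$|Y^*(u)-x^*(u)|\le\big|\sqrt{Y^*(u)}-\sqrt{x^*(u)}\big|\cdot\frac{\sqrt{\bar Y}+\sqrt{\bar x}}{\sqrt u}.$$
Sorting two vectors does not increase their $\ell_8$ distance. So by Hölder's inequality,
$$|\phi[Y]-\phi[x]|\le m\|\phi\|_*\big(\sqrt{\bar Y}+\sqrt{\bar x}\big)\Big(\frac1m\sum_i\big|\sqrt{Y_i}-\sqrt{x_i}\big|^8\Big)^{1/8}.$$
Take expectations, and use the inequalities of Cauchy–Schwarz and Jensen. □

Poisson counts $X_i\sim\operatorname{poi}(x_i)$ satisfy (5.2) with $\omega=1$. Indeed, the eighth moment is at most $\mathrm E(X_i-x_i)^8/x_i^4$ for $x_i\ge1$, and at most $1+\mathrm EX_i^4$ for $x_i<1$. The next lemma lets us imitate more precise observations.

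**Lemma 5.3.** *Let $\omega\ge1$. There are independent variables $Y_i$ satisfying (5.2), the law of $Y_i$ depending only on $x_i$ and $\omega$, with the following property. For each integer $a\ge1$ and the weight $\phi(u)=au^{a-1}$, the quantity $\mathrm E\,\phi[Y]$ has an unbiased estimator, based on independent $X_i\sim\operatorname{poi}(x_i)$, with variance at most $e^{Ca\omega^2}m(1+\bar x)$.*

*Proof.* Let $\chi(z)=(\sin z/z)^{10}$ and $c_\chi=1/\int_{\mathbb R}\chi$. For real $v$ and complex $\zeta$,
$$|\chi(v+\zeta)|\lesssim e^{20|\zeta|}(1+|v|)^{-10}.\tag{5.3}$$
For $z\in\mathbb C$, let $\kappa_z$ be the measure on $\mathbb R$ with an atom of mass $\chi(\omega z)$ at 0, plus the density
$$v\mapsto\big(1-\chi(\omega z)\big)\,c_\chi\,\omega\,\chi\big(\omega(v-z)\big).$$
It is a probability measure for real $z$. By analytic continuation it has total mass 1 for all $z$. Let $Y_i=v_i^2$ with $v_i\sim\kappa_{\sqrt{x_i}}$. The first part of (5.2) follows from $1-\chi(v)\lesssim\min\{1,v^2\}$, and the second from (5.3).

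For a non-empty $I\subseteq[m]$, let
$$G_I(z)=\int\min_{i\in I}v_i^2\ \prod_{i\in I}\kappa_{z_i}(dv_i).$$
This function is entire. It is even in each variable, since $\kappa_{-z}$ is the reflection of $\kappa_z$. For real $z\ge0$, (5.3) gives $\int(1+|v-z|^2)\,|\kappa_{z+\zeta}|(dv)\lesssim e^{C\omega|\zeta|}$. Also $|v^2-z^2|\le(1+z)(1+|v-z|^2)$. Hence, for real $z_i\ge0$,
$$\Big|G_I(z+\zeta)-\min_{i\in I}z_i^2\Big|\le C^{|I|}e^{C\omega\sum_{i\in I}|\zeta_i|}\sum_{i\in I}(1+z_i).$$
Taking $z=0$ shows that $G_I$ has exponential type. By Lemma 4.2 and (4.1), $\mathrm E\min_{i\in I}Y_i$ has an unbiased estimator $\hat f_I$, depending only on $(X_i)_{i\in I}$, with variance at most $e^{C|I|\omega^2}\sum_{i\in I}(1+x_i)$.

Now let $I$ be the set of values of $a$ independent uniform indices. The weight $\phi$ is the density of the maximum of $a$ uniform points in $[0,1]$, so $\phi[y]=m\,\mathrm E_I\min_{i\in I}y_i$. Thus $m\,\mathrm E_I\hat f_I$ is unbiased for $\mathrm E\,\phi[Y]$. An independent copy of $I$ meets a given $I$ with probability at most $a^2/m$, and disjoint sets give independent estimators. So the variance is at most $a^2m\,\mathrm E_I\operatorname{Var}[\hat f_I]$, as required. □

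### 5.2 Proofs of Theorems 1.2 and 1.1

Let $L=\max\{1,c_2\ln N\}$ for a small absolute constant $c_2$, and let $s\ge N/L$. Let $K$ range over $1,2,4,\dots,K_*$, where $K_*$ is the largest power of two not exceeding $L$. Put $\omega_K=\sqrt{L/K}\ge1$ and $\phi_{l,1/2}=0$, and write
$$\phi_{l,K}(u)-\phi_{l,K/2}(u)=\sum_{a=1}^Kc_{l,K,a}\,au^{a-1}.$$
The left side is bounded by 2 on $[0,1]$. Expanding it in shifted Chebyshev polynomials shows that $|c_{l,K,a}|\le C^K$.

> **Algorithm 2: Estimate-Distance**
>
> 1. Draw $\operatorname{poi}(s)$ samples, and let $X_j$ be the $j$-th column of counts.
> 2. For each $K$ and $a\le K$, let $W_{K,a}$ be the sum over the columns of the estimator of Lemma 5.3, with $\omega=\omega_K$.
> 3. For each $l$, compute $\Psi_l=\sum_j(\phi_l-\phi_{l,K_*})[X_j]$ and $\hat F_l=\Psi_l+\sum_{K,a}c_{l,K,a}W_{K,a}$.
> 4. Output $\frac2s\max_l\hat F_l$.

*Proof of Theorem 1.2.* We first bound the bias. Apply Lemmas 5.1 and 5.2 to each level $K$, and to the remainder $\Psi_l$ with $\omega=1$. Since $\sum_jm\sqrt{\bar x_j}\le\sqrt{Ns}$, for every $l$ we get
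$$\Big|\mathrm E\hat F_l-\sum_j\phi_l[x_j]\Big|\lesssim\sqrt{Ns}\,\Big(K_*^{-3/4}+\sum_KK^{-3/4}\sqrt{K/L}\Big)\lesssim\sqrt{Ns/L}.$$

Next we bound the fluctuations, uniformly in $l$. The columns are independent and $a\omega_K^2\le L$. So Lemma 5.3 gives $\operatorname{Var}[W_{K,a}]\le e^{CL}(N+s)$. As $N+s\le2Ls$, for small $c_2$ we have
$$\mathrm E\max_l\Big|\sum_{K,a}c_{l,K,a}(W_{K,a}-\mathrm EW_{K,a})\Big|\le e^{CL}\sqrt{N+s}\lesssim N^{1/4}\sqrt{Ls}\lesssim\sqrt{Ns/L}.$$
Adding or removing one sample changes each $\Psi_l$ by at most 1. Given the sample size $s'$, McDiarmid's inequality bounds the expected maximum over $l$ of the deviations from the conditional means by $O(\sqrt{s'\ln m})$. These conditional means are 1-Lipschitz in $s'$. Therefore
$$\mathrm E\max_l|\Psi_l-\mathrm E\Psi_l|\lesssim\sqrt{s\ln m}\lesssim\sqrt{Ns/L}.$$

By (5.1), the expected error of the output is $O(\sqrt{N/(sL)})$. Take $s=CN/(\eta^2L)$ with $C$ large. By Markov's inequality, with probability at least $2/3$ the error is at most $\eta$ and the sample size is at most $10s$. □

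*Proof of Theorem 1.1.* If $\varepsilon_1\le\varepsilon_2/\Gamma$, Item 1 is Theorem 4.1. Otherwise $\alpha\ge\Delta/\Gamma$, so
$$S\ge\frac{Nr^2}{\Lambda}=\Omega\Big(\frac N{\Delta^2\log N}\Big).$$
In that case we apply Theorem 1.2 with $\eta=\Delta/2$, and accept if the estimate is at most $\varepsilon_1+\Delta/2$. Item 2 follows from Item 1 and Theorem 3.1. Item 3 follows from Theorem 4.1 and the known bound $s^*=\Omega(s_0)$. □
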